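# Efficient Semidefinite Hierarchies are NPA Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semidefinite relaxations of optimization problems on a $C^*$-algebra can be built from arbitrary lists of algebra elements. The NPA hierarchy uses only words in finitely many generators with finitely many relations. We show that, once auxiliary generators are allowed, the second method reproduces every efficient instance of the first. Consider a decreasing sequence of bounded sets in a fixed $\mathbb R^m$, where the $k$th set is the projection of a rational semidefinite program with bounded variables that can be written down in time $2^{O(k)}$. We prove that these sequences are exactly the NPA hierarchies of finite rational presentations with a norm bound, with equality at every level $k\ge3$. Quadratic relations suffice. In particular, every bounded nondecreasing rational sequence computable in time $2^{O(k)}$ is the sequence of NPA bounds of a single problem. We also prove a one-sided version for bipartite Bell scenarios with linear side constraints: level $O(k)$ is at least as tight as the $k$th set, and the limits agree.

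## I. Introduction

Many convex sets in quantum information are accessible only through a sequence of semidefinite outer approximations. The standard sequence is the hierarchy of Navascués, Pironio and Acín (NPA). It was introduced for Bell scenarios [1] and then extended to operators subject to finitely many polynomial relations [2, 3]. Its $k$th level is the moment matrix of all words of length at most $k$.

Koßmann, Schwonnek and Steinberg [4] proposed a more flexible construction. They start from any $C^*$-algebra and form a moment matrix from any finite list $\gamma$ of its elements. The elements need not be polynomials, and the algebra need not have a finite presentation. In exchange, the linear relations between the products $\gamma_a\gamma_b^*$ have to be supplied at every level. They recover NPA as a special case, and express the hope that local criteria, like those behind Lasserre's hierarchy [5], can be found in general. This raises the question of how much more the general construction can do than a finite list of relations.

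We answer this question for hierarchies that can be generated efficiently. The $k$th NPA level can be written down in time $2^{O(k)}$. Our main result (Theorem 10) is that this is the only restriction. Every decreasing sequence of relaxations of finitely many expectation values, with rational data, bounded variables and this time bound, *equals* the NPA hierarchy of one finite quadratic presentation at each level $k\geq 3$. When the sequence comes from a $C^*$-algebra as in [4], the given observables extend, after tensoring with an identity, to a representation of the new relations.

As consequences, NPA bounds can follow any exponential-time computable, bounded, nondecreasing rational sequence. NPA with auxiliary generators also matches any approximation algorithm, with a program of size polynomial in the running time and the inverse error. For the original hierarchy of Bell scenarios we prove a simulation with linear side constraints and a constant factor in the level (Theorem 15).

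For commuting variables the error of the moment hierarchy decays at least like a power of the level [6], and rates have been obtained for the Pauli algebra [7]. In general, the known results concern the limit of the NPA hierarchy or its failure to terminate. The limit is undecidable [8], even in a fixed Bell scenario [9], and need not be semialgebraic [10]. A Bell value may be missed by every level [11], and no level describes the full CHSH quantum set [12]. These results do not prescribe the individual levels. The closest analogues of our theorem are in group theory: Higman's embedding theorem [13] and its quantitative versions, which relate Dehn functions to the running times of Turing machines [14].

Several ingredients are known. We use the simulation of a computation table by linear inequalities [15], and the idea of reading the input from the system size [16]. We also use the description of automata by matrix product operators [17] and by recursions with Cuntz isometries [18]. We combine them so that the word length controls exactly which constraints are visible.

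## II. Preliminaries and introductory example

We write $\operatorname{Re}T=(T+T^*)/2$, and $T_+$ for the positive part of a self-adjoint operator. The bracket $[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. *Rational* data have entries in $\mathbb Q(i)$. The number $m$ of observables is fixed, and $y_0$, $Y_0$ and $F_0$ always stand for $1$.

The mechanism is visible in a small example. Take operators $s,t$ and self-adjoint operators $a,F,W$ with
$$s^*s=t^*t=1,\quad Fs=sF,\quad Ft=tF,\quad at=t,\quad as=\tfrac12sa,\quad F+a=W^2,$$
and minimize the expectation of $F$. For $e=s^\ell t$ the relations give $ae=2^{-\ell}e$ and $e^*Fe=F$. Hence
$$F+2^{-\ell}=(We)^*(We).$$
This computation has degree $2\ell+4$, so level $k$ proves $F\ge-2^{2-k}$.

It proves nothing more. Let $s$ and $t$ prepend a letter on the Hilbert space spanned by all words in $s,t$. Let $a$ multiply a word $s^\ell tu$ by $2^{-\ell}$ and a word $s^\ell$ by $2^{1-\ell}$. Put $F=-2^{2-k}$ and $W=\sqrt{(F+a)_+}$. Only the last relation fails, and it still holds on words of length at most $k-1$. As the proof of Lemma 7 will show, level $k$ cannot detect this failure in the state of the empty word.

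So finitely many relations can release one new constraint at each level. We will replace the number $2^{-\ell}$ by an arbitrary semidefinite program (SDP), which the relations compute by themselves.

Section III gives the definitions, and Section IV proves the main theorem. Section V derives its consequences for convergence. Section VI treats Bell scenarios.

## III. Semidefinite hierarchies and presentations

### A. Conventional hierarchies

A *pencil* is an expression
$$\Lambda(y,z)=\sum_{i=0}^m y_iA_i+\sum_{j=1}^d z_jB_j$$
with rational Hermitian matrices $A_i,B_j$. It defines the compact or unbounded convex set
$$S(\Lambda)=\{y\in\mathbb R^m:\ \Lambda(y,z)\succeq0\text{ for some }z\in[-1,1]^d\}.$$
Linear equations and inequalities are included as diagonal blocks. Direct sums with separate variables $z$ give intersections.

For a Hilbert space $H$, let $S_H(\Lambda)$ be the set of tuples $Y$ of bounded self-adjoint operators such that $\sum A_i\otimes Y_i+\sum B_j\otimes Z_j\succeq0$ for some self-adjoint contractions $Z_j$. Thus $S_{\mathbb C}(\Lambda)=S(\Lambda)$.

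**Definition 1 (Efficient hierarchy).** An *efficient hierarchy* is a sequence $S_3\supseteq S_4\supseteq\cdots$ of bounded subsets of $\mathbb R^m$ with $S_k=S(\Lambda_k)$, where a Turing machine prints $\Lambda_k$ in binary in time $2^{O(k)}$.

The time bound only fixes the indexing. Given any computable sequence of pencils whose first set is bounded, let level $k$ intersect the first set with all sets printed within $2^k$ steps. A relaxation printed at time $T$ is then imposed from level $\log_2T+O(1)$ on.

### B. NPA hierarchies

**Definition 2 (Presentation).** A *presentation* consists of

- self-adjoint noncommuting generators $X_1,\dots,X_n$;
- a finite set $\mathcal R=\mathcal R^*$ of rational polynomials, called relations;
- self-adjoint rational polynomials $F_1,\dots,F_m$ of degree at most two.

Put
$$I_j=\operatorname{span}\{urv:\ r\in\mathcal R,\ u,v\text{ words},\ \deg u+\deg r+\deg v\le j\}.$$
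We require the norm bound $\sum_jX_j^2-c\in I_2$ for some positive integer $c$.

A generator $x$ that is not self-adjoint abbreviates $X'+iX''$. When listing relations, we leave their adjoints implicit.

**Definition 3 (NPA hierarchy).** The set $N_k\subseteq\mathbb R^m$ consists of the points $(L(F_1),\dots,L(F_m))$, where $L$ is a Hermitian linear functional on polynomials of degree at most $2k$ with
$$L(1)=1,\qquad L(I_{2k})=0,\qquad L(p^*p)\ge0\quad(\deg p\le k).$$

The sets $N_k$ decrease to the joint numerical range of $F_1,\dots,F_m$ in the universal $C^*$-algebra of the presentation [2, 3].

They form an efficient hierarchy. The norm bound gives $L(w^*w)\le c^{\deg w}$ for words of degree at most $k$, by induction. Cauchy–Schwarz then gives $|L(w)|\le c^k$ for words of degree at most $2k$. The real and imaginary parts of the $2^{O(k)}$ numbers $c^{-k}L(w)$ serve as the variables $z$.

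### C. Examples

**Example 4 (Relaxations from a $C^*$-algebra).** Let $\mathcal A\subseteq B(H)$ be a unital $C^*$-algebra with self-adjoint contractions $Y_1,\dots,Y_m$. Choose contractions $\gamma_1,\dots,\gamma_n\in\mathcal A$ and put $\phi(M)=\sum_{a,b}M_{ab}\gamma_a\gamma_b^*$. Suppose that rational Hermitian matrices $M_0,\dots,M_m$ and $K_1,\dots,K_r$ satisfy $\phi(M_i)=Y_i$ and $\phi(K_j)=0$. Let $R$ be the set of $y\in[-1,1]^m$ for which there is a matrix $\Gamma$ with
$$\Gamma\succeq0,\qquad\Gamma_{aa}\le1,\qquad\sum_{a,b}(M_i)_{ab}\Gamma_{ab}=y_i,\qquad\sum_{a,b}(K_j)_{ab}\Gamma_{ab}=0 .$$
If the $K_j$ span $\ker\phi$, this is the relaxation of [4] with the valid bounds on $y$ and $\Gamma_{aa}$ added.

We have $R=S(\Lambda)$, where the variables $z$ are the real and imaginary parts of the entries of $\Gamma$. The substitution $\Gamma_{ab}=\gamma_a\gamma_b^*$ shows that $Y\in S_H(\Lambda)$.

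**Example 5 (Bell scenarios).** Take generators $A_1,\dots,A_N,B_1,\dots,B_N$ with $A_i^2=B_j^2=1$ and $A_iB_j=B_jA_i$, and put $A_0=B_0=1$. We write $Q_k$ for the set of tables $p_{ij}=L(A_iB_j)$ allowed at level $k$. This is the hierarchy of [1] for $N$ binary measurements per party.

## IV. Finite presentations of efficient hierarchies

We first show that presentations realize all SDPs whose coefficients are matrix product operators. We then bring every efficient hierarchy into this form.

### A. Matrix product programs

Fix a finite alphabet $\Sigma$. A *matrix product operator* (MPO) is a sequence of matrices $A^{(\ell)}$, $\ell\ge0$, indexed by words $v,w\in\Sigma^\ell$, of the form
$$A^{(\ell)}_{vw}=\lambda^TM_{v_1w_1}\cdots M_{v_\ell w_\ell}\,\mu .$$
The rational vectors $\lambda,\mu$ and square matrices $M_{\sigma\tau}$ do not depend on $\ell$. The *components* of $A$ are the MPOs obtained by replacing $\lambda$ with the standard basis vectors. MPOs are closed under adjoints, under rational linear combinations (take direct sums of the data) and under products (take tensor products).

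**Definition 6 (Matrix product program).** A *matrix product program* is a finite list of expressions
$$G(y,Z)=\sum_{i=0}^m y_iA_i+\sum_jB_j^*Z_{f(j)}C_j$$
in finitely many unknowns $Z_f$, where $A_i,B_j,C_j$ are MPOs.

Let $T_\ell(H)$ be the set of tuples $Y$ of self-adjoint contractions on $H$ for which there are self-adjoint contractions $Z_f$ on $\mathbb C^{\Sigma^\ell}\otimes H$ with $\operatorname{Re}G^{(\ell)}(Y,Z)\succeq0$ for every $G$. Here $y_iA_i$ is read as $A_i^{(\ell)}\otimes Y_i$, and $B_j^{(\ell)},C_j^{(\ell)}$ act on the first factor. Put $T_\ell=T_\ell(\mathbb C)$.

Three modifications leave $T_\ell(H)$ unchanged for $\ell\ge1$, and we always make them.

1. Add the expressions $1\pm y_i$ and $1\pm Z_f$ to the list. The inequalities then imply the contraction conditions.
2. Multiply all coefficients by the MPO $[\ell\ge1]\cdot1$. The inequalities for $\ell=0$ become trivial.
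3. Multiply the matrices $M_{\sigma\tau}$ of each $B_j,C_j$ by a small positive $\kappa\in\mathbb Q$, and those of each $A_i$ by $\kappa^2$. This multiplies $G^{(\ell)}$ by $\kappa^{2\ell}$. Norms of MPOs grow at most exponentially, so for small $\kappa$ all components are bounded uniformly in $\ell$.

**Lemma 7 (Fundamental Lemma).** For every matrix product program there is a presentation with relations of degree at most two such that
$$N_k=T_1\cap\dots\cap T_{k-2}\qquad(k\ge3).$$
If $Y\in T_\ell(H)$ for all $\ell\ge1$, the relations have a representation in which $F_i$ acts as $1\otimes Y_i$.

*Proof. The presentation.* Let $\#$ be a new letter. Take generators $s_\sigma$ for $\sigma\in\Sigma\cup\{\#\}$, and self-adjoint generators $F_i$ and $Z_f$. Impose
$$s_\sigma^*s_\tau=[\sigma=\tau],\qquad F_is_\sigma=s_\sigma F_i .\tag{1}$$
For each MPO $A$ in the program, take a generator $a_\alpha$ for each component, and impose
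$$a_\alpha s_\tau=\sum_{\sigma\in\Sigma}\sum_\beta(M_{\sigma\tau})_{\alpha\beta}\,s_\sigma a_\beta\quad(\tau\in\Sigma),\qquad a_\alpha s_\#=\mu_\alpha s_\# .\tag{2}$$
Put $\hat A=\sum_\alpha\lambda_\alpha a_\alpha$. For each expression $G$, take generators $g_j$ and a self-adjoint generator $W_G$. Impose
$$g_j=Z_{f(j)}\hat C_j,\tag{3}$$
$$\operatorname{Re}\hat G=W_G^2,\qquad\text{where }\hat G=\sum_iF_i\hat A_i+\sum_j\hat B_j^*g_j .\tag{4}$$
Finally add a self-adjoint generator $X_0$, and require the squares of all self-adjoint generators to sum to an integer $c$, chosen below. All relations have degree at most two.

*The inclusion $N_k\subseteq T_\ell$ for $1\le\ell\le k-2$.* For $w\in\Sigma^\ell$ put $e_w=s_{w_1}\cdots s_{w_\ell}s_\#$, which has degree $\ell+1$. Moving $a_\alpha$ to the right with (2) gives
$$\hat Ae_w-\sum_vA^{(\ell)}_{vw}e_v\in I_{\ell+2}.\tag{5}$$
From (1) we get
$$e_v^*F_ie_w-[v=w]F_i\in I_{2\ell+3}\qquad(0\le i\le m).\tag{6}$$

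Let $L$ be feasible at level $k$. Put $y_i=L(F_i)$, and define Hermitian matrices $\mathsf Z_f$ by $(\mathsf Z_f)_{vw}=L(e_v^*Z_fe_w)$. Since $2\ell+4\le2k$, we may apply (3), (5), the adjoint of (5), and (6) under $L$. This gives
$$L(e_v^*F_i\hat A_ie_w)=y_i(A_i^{(\ell)})_{vw},\qquad L(e_v^*\hat B_j^*g_je_w)=\big(B_j^{(\ell)*}\,\mathsf Z_{f(j)}\,C_j^{(\ell)}\big)_{vw}.$$
By (4),
$$\big(\operatorname{Re}G^{(\ell)}(y,\mathsf Z)\big)_{vw}=L\big((W_Ge_v)^*(W_Ge_w)\big).\tag{7}$$
The polynomials $W_Ge_w$ have degree $\ell+2\le k$, so this matrix is positive semidefinite. Hence $y\in T_\ell$.

*A model.* Let $\mathbb F$ be the Hilbert space whose orthonormal basis consists of all finite words over $\Sigma\cup\{\#\}$, and let $s_\sigma$ prepend $\sigma$. Splitting each word at its first $\#$ gives
$$\mathbb F=\mathbb F_0\oplus\bigoplus_{\ell\ge0}\mathbb C^{\Sigma^\ell}\otimes\mathbb F,$$
where $\mathbb F_0$ is spanned by the words without $\#$.

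A bounded sequence of operators $T^{(\ell)}$ on $\mathbb C^{\Sigma^\ell}\otimes H$ defines an operator $\widetilde T$ on $\mathbb F\otimes H$. It vanishes on $\mathbb F_0\otimes H$. On the $\ell$th summand it acts as $T^{(\ell)}$ and leaves the part after $\#$ unchanged. The map $T\mapsto\widetilde T$ is a $*$-homomorphism, and $\widetilde T$ preserves word length.

Suppose that $Y\in T_\ell(H)$ for $1\le\ell\le k-2$, where $k=\infty$ is allowed. Choose feasible operators $Z_f^{(\ell)}$ for these $\ell$, and put $Z_f^{(\ell)}=0$ otherwise. Represent $F_i$ by $1\otimes Y_i$. Represent $Z_f$ and $a_\alpha$ by applying the tilde to the sequence $(Z_f^{(\ell)})$ and to the corresponding component of $A$. Define $g_j$ by (3), and put $W_G=\sqrt{(\operatorname{Re}\hat G)_+}$.

These operators have bounds independent of $k$, $H$ and $Y$. Choose $c$ larger than the resulting bound on the sum of the squares of the self-adjoint generators other than $X_0$. Let $X_0$ be the square root of the difference.

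The generator $s_\sigma$ contributes $(s_\sigma^*s_\sigma+s_\sigma s_\sigma^*)/2$ to this sum, so $X_0$ preserves word length. Thus every generator changes word length by at most one.

Relations (1), (3) and the norm bound hold by construction. The first relation in (2) is the defining recursion of an MPO on words containing $\#$, and both sides vanish on $\mathbb F_0\otimes H$. The second is the case $\ell=0$ of the definition.

Moreover, $\hat G$ is the tilde of the sequence $G^{(\ell)}(Y,Z^{(\ell)})$. Hence the self-adjoint defect
$$r=\operatorname{Re}\hat G-W_G^2$$
vanishes on $\mathbb F_0\otimes H$ and on the summands with $\ell\le k-2$. For $k=\infty$ it vanishes identically, which proves the last assertion of the lemma.

*The inclusion $T_1\cap\dots\cap T_{k-2}\subseteq N_k$.* Take the model with $H=\mathbb C$ and $Y=y$. Let $\Omega$ be the empty word, and put $L(p)=\langle\Omega,p\Omega\rangle$. This functional is positive and normalized, and $L(F_i)=y_i$.

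It remains to check that $L(urv)=0$ when $\deg u+\deg v\le2k-2$. One of $u,v$ has degree at most $k-1$. So one of $u^*\Omega$ and $v\Omega$ is a combination of words of length at most $k-1$. Such a word either contains no $\#$ or has at most $k-2$ letters before its first $\#$. Therefore $r$ annihilates that vector, and $L(urv)=\langle u^*\Omega,rv\Omega\rangle=0$. ∎

### B. Reduction of a pencil to additions

The next step is a standard normal form. We include its proof because we need it for operators. Put $\zeta=1+i$. If all pencils under consideration are real, put $\zeta=1$ instead.

**Lemma 8 (Normal form).** From a pencil $\Lambda$ of size $n$ one can compute, in polynomial time, a list of *instructions*
$$x_p=y_i\quad(0\le i\le m),\qquad x_p+x_q=x_r,$$
in variables that include $x_{ab}$ for $0\le a,b<n$, with the following property. A tuple $Y$ of self-adjoint contractions lies in $S_H(\Lambda)$ if and only if the instructions have a solution in self-adjoint contractions with
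$$\operatorname{Re}\big(\zeta\,(x_{ab})_{a,b}\big)\succeq0.\tag{8}$$

*Proof.* Clear denominators and write $\xi=(y_0,\dots,y_m,z_1,\dots,z_d)$. The entries of $\Lambda$ are $P_{ab}(\xi)+iJ_{ab}(\xi)$, where $P$ is a symmetric and $J$ an antisymmetric matrix of integer linear forms. Put $f_{ab}=P_{ab}+J_{ab}$. Then $\operatorname{Re}(\zeta(f_{ab}(\xi))_{a,b})=\Lambda(\xi)$, also for self-adjoint operators $\xi_j$.

Choose the least $t\ge0$ such that the absolute values of the coefficients of each $f_{ab}$ sum to at most $2^t$. Introduce a variable for each $\xi_j$, and tie the first $m+1$ of them to the $y_i$. The instruction $x+x=x$ produces zero. Further instructions then produce copies, negatives, halves and sums.

Halve each $\xi_j$ a total of $t$ times. Form the required integer multiples by doubling and adding along their binary expansions. Sum them to obtain $x_{ab}=2^{-t}f_{ab}(\xi)$.

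This takes polynomially many instructions, and they determine all variables from $\xi$. Every variable has the form $2^{-t}\sum_j c_j\xi_j$ with $\sum_j|c_j|\le2^t$. It is therefore a contraction whenever the $\xi_j$ are. ∎

### C. The hierarchy as a matrix product program

**Proposition 9.** If the pencils $\Lambda_k$ are printed in time $2^{O(k)}$, there is a matrix product program such that, for all $H$ and all $\ell\ge1$,
$$T_\ell(H)=\{Y\in S_H(\Lambda_{\ell+2}):\ \|Y_i\|\le1\text{ for all }i\}.$$
If the pencils are real, so are the data of the program.

*Proof. Addresses.* Choose an integer $b\ge2$ such that, for every $\ell\ge1$, the instructions for $\Lambda_{\ell+2}$ are computed in at most $b^\ell$ steps and contain at most $b^\ell$ variables. Pad the matrix in (8) to size $b^\ell$, with instructions setting the new entries to zero.

Let $\mathsf B=\{0,\dots,b-1\}$ and $\Pi=(\mathsf B\times\mathsf B)\sqcup\mathsf B$. Give the matrix entries their natural addresses in $(\mathsf B\times\mathsf B)^\ell$, and give the other variables addresses in $\mathsf B^\ell$. Every variable now has an address in $\Pi^\ell$. Unused addresses carry unconstrained variables.

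Let $\Phi$ consist of the linear forms $x+x'-x''$ and $x-y_i$ for $0\le i\le m$. Each instruction says that some $\varphi\in\Phi$ vanishes at $(x_p,x_q,x_r)$. For an instruction $x_p=y_i$ we take $q=r=p$. We read the triple $h=(p,q,r)\in(\Pi^3)^\ell$ as a numeral, least significant digit first. This identifies it with a residue modulo $N=|\Pi|^{3\ell}$.

*The computation.* Consider a Turing machine on a circular tape of $N$ cells. The tape is blank except for a marked origin, where the head starts. The machine counts the cells and so finds $\ell$. It computes the instructions and writes into each cell $h$ the set of forms $\varphi$ imposed at $h$. It then halts.

This takes space $O(N)$ and time polynomial in $N$. With a sufficiently large tape alphabet it fits on the given tape. It takes fewer than $N^e$ steps for some integer $e$ independent of $\ell\geq1$.

Record the head and its state in the cell symbols, and keep the halting configuration fixed. We obtain a finite alphabet $\Delta$, a rule $\delta:\Delta^3\to\Delta$ and a table $c(t,h)$, $0\le t<N^e$, with
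$$c(0,0)=\mathrm{start},\qquad c(0,h)=\mathrm{blank}\quad(h\ne0),$$
$$c(t+1,h)=\delta\big(c(t,h-1),c(t,h),c(t,h+1)\big).$$
There are subsets $\Delta_\varphi\subseteq\Delta$ such that $c(N^e-1,h)\in\Delta_\varphi$ exactly when $\varphi$ is imposed at $h$. None of $\Delta$, $\delta$ and $\Delta_\varphi$ depends on $\ell$.

*Linear constraints.* Let $\Theta$ be an alphabet of size $|\Pi|^{3e}$, and put $\Sigma=\Theta\times\Pi^3$. A word $w\in\Sigma^\ell$ is then a position $(t,h)=(t,p,q,r)$ in the table.

Define $\pi(t,p,q,r)=(t,q,r,p)$. Let $\nu$ fix $p$ and cyclically increase $(t,q,r)$ by one, read as a single numeral over $\Theta\times\Pi^2$.

Take functions $x$ and $z_d$, $d\in\Delta$, from $\Sigma^\ell$ to the self-adjoint contractions on $H$. Impose the following at every $w=(t,h)$:
$$z_{\mathrm{start}}(w)\succeq[t=0][h=0],\qquad z_{\mathrm{blank}}(w)\succeq[t=0][h\ne0],\tag{9}$$
$$z_{\delta(d_{-1},d_0,d_1)}(w)\succeq[t\ne0]\sum_{j=-1}^1z_{d_j}(t-1,h+j)-2\qquad(d_{-1},d_0,d_1\in\Delta),\tag{10}$$
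$$x(w)=x(\nu w),\tag{11}$$
$$[t=N^e-1]\Big(3-3z_d(w)\pm\varphi\big(x(w),x(\pi w),x(\pi^2w)\big)\Big)\succeq0\qquad(\varphi\in\Phi,\ d\in\Delta_\varphi).\tag{12}$$

Equation (11) says that $x(t,p,q,r)=x_p$ depends only on $p$. By induction on $t$, (9) and (10) force $z_{c(t,h)}(t,h)=1$. Then (12) forces every instruction.

Conversely, suppose that contractions $x_p$ satisfy the instructions, and put $z_d(t,h)=[c(t,h)=d]$. Then (9) and (10) hold. So does (12), because each $\varphi$ has norm at most $3$ on contractions.

By Lemma 8, conditions (8)–(12) therefore describe exactly the tuples of contractions in $S_H(\Lambda_{\ell+2})$.

*Matrix product form.* Take one unknown $Z$ for each of the functions $x$ and $z_d$. Number the letters of $\Sigma$ from $0$, and let $D$ be the diagonal matrix whose entry at $w$ is the value of the numeral $w$. This is an MPO, with
$$M_{\sigma\tau}=[\sigma=\tau]\begin{pmatrix}|\Sigma|&\sigma\\0&1\end{pmatrix},\qquad\lambda=\binom10,\qquad\mu=\binom01 .$$
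Include both expressions $\pm(D^2Z-2DZD+ZD^2)$. They force $(D_{vv}-D_{ww})^2Z_{vw}=0$, which says exactly that $Z$ is block diagonal. Each unknown is thus a function on $\Sigma^\ell$.

If $U$ is the matrix of a permutation $f$ of $\Sigma^\ell$, then $U^*ZU$ represents the function $z\circ f$. The permutations and indicators in (9)–(12) are MPOs:

- The permutation $\pi$ and the indicators $[t=0]$, $[h=0]$ and $[t=N^e-1]$ are tensor powers of fixed matrices.
- Cyclic addition of one to a numeral is an MPO whose inner index is the carry. Its entry $(M_{\sigma\tau})_{\alpha\beta}$ is $1$ if adding the carry $\alpha$ to the relevant digit of $\tau$ gives the letter $\sigma$ and the carry $\beta$, and is $0$ otherwise. The vector $\lambda$ selects carry one, and $\mu=(1,1)^T$.
- All remaining shifts and indicators are obtained from these by products, adjoints and linear combinations.

So (9)–(12) are finitely many inequalities of the required form.

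For (8), choose distinct letters $\iota(a)\in\Sigma$ for $a\in\mathsf B$. Choose also letters $\langle a,a'\rangle\in\Sigma$ whose $p$-component is $(a,a')$. Let $B$ and $C$ be the tensor powers of the maps
$$|\iota(a)\rangle\mapsto\sum_{a'}|\langle a,a'\rangle\rangle\qquad\text{and}\qquad|\iota(a')\rangle\mapsto\sum_a|\langle a,a'\rangle\rangle,$$
which send all other letters to zero. If $Z$ is the diagonal unknown representing $x$, then $B^*ZC$ is the matrix $(x_{aa'})$ padded with zeros. Hence (8) is the inequality for the expression $\zeta B^*ZC$. The only non-real coefficient in the program is $\zeta$. ∎

We can now state the main theorem.

**Theorem 10 (Characterization of NPA hierarchies).** A sequence $(S_k)_{k\ge3}$ of subsets of $\mathbb R^m$ is an efficient hierarchy if and only if there is a presentation with
$$N_k=S_k\qquad\text{for every }k\ge3 .$$
Given pencils $\Lambda_k$ as in Definition 1, the presentation can be chosen with two further properties.

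1. Its relations have degree at most two.
2. For every $Y\in\bigcap_kS_H(\Lambda_k)$, it has a representation in which $F_i$ acts as $1\otimes Y_i$.

*Proof.* NPA hierarchies are efficient by Section III B.

Conversely, rescale $y$ by an integer so that $S_3\subseteq[-1,1]^m$. The scaling is undone at the end by multiplying the $F_i$ by that integer. Applying vector states shows that every tuple in $S_H(\Lambda_3)$ now consists of contractions.

Proposition 9 gives a matrix product program with $T_\ell=S_{\ell+2}$. Lemma 7 gives a quadratic presentation with $N_k=S_3\cap\dots\cap S_k=S_k$, together with the required representations. ∎

**Corollary 11 (Hierarchies from $C^*$-algebras).** Let $Y_1,\dots,Y_m$ be self-adjoint contractions in any unital $C^*$-algebra. Let $R_3,R_4,\dots$ be relaxations as in Example 4, with the matrices defining $R_k$ printed in time $2^{O(k)}$. Then there is a quadratic presentation with
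$$N_k=R_3\cap\dots\cap R_k\qquad(k\ge3),$$
and it has a representation in which $F_i$ acts as $1\otimes Y_i$.

*Proof.* Apply Theorem 10 to the direct sums of the pencils of Example 4. ∎

No assumption is made here on the form of the elements $\gamma_a$. The kernel relations that had to be supplied at every level are replaced by one finite list.

## V. Convergence of NPA hierarchies

Theorem 10 allows us to prescribe how the hierarchy converges. We begin with a single objective.

**Corollary 12 (Prescribed bounds).** Let $c_3\le c_4\le\cdots$ be a bounded sequence in $\mathbb Q$, with $c_k$ printed in time $2^{O(k)}$. There is a quadratic presentation with one observable whose NPA lower bound at every level $k\ge3$ is exactly $c_k$.

*Proof.* Take $S_k=[c_k,c]$, where $c$ is an integer upper bound of the sequence. ∎

For instance, the error at level $k$ can be exactly $k^{-r}$ for any positive integer $r$, or $2^{-2^k}$, or $1/\lceil\log_2k\rceil$. In the last case the hierarchy stalls for arbitrarily many consecutive levels without having converged.

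The hierarchy can also keep up with methods that are not semidefinite at all.

**Corollary 13 (Simulation of algorithms).** Let $Y_1,\dots,Y_m$ be self-adjoint contractions in a unital $C^*$-algebra. Let $K$ be their joint numerical range, and put $h(v)=\max_{y\in K}v\cdot y$. Suppose that an algorithm, given $j\ge1$ and $v\in2^{-j}\mathbb Z^m\cap[-1,1]^m$, returns a number $h_j(v)\in\mathbb Q$ within $2^{-j}$ of $h(v)$. Suppose that it takes time at most $T(j)$, where $T\geq1$ is nondecreasing.

Then there are a constant $C$ and a quadratic presentation, having a representation with $F_i=1\otimes Y_i$, such that
$$0\le\max_{y\in N_k}v\cdot y-h(v)\le(2m+2)2^{-j}$$
for all $v\in[-1,1]^m$ and all $k\ge C(j+\log T(j))$.

*Proof.* Run the algorithm for $j=1,2,\dots$ on all grid points. Let $S_k$ be the subset of $[-1,1]^m$ cut out by the inequalities $v\cdot y\le h_j(v)+2^{-j}$ obtained within $2^k$ steps. These inequalities hold for $Y$ as operator inequalities. Theorem 10 therefore gives the presentation and the representation.

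The first $j$ rounds take time polynomial in $2^j$ and $T(j)$. After them, the error at each point of the $j$th grid is at most $2\cdot2^{-j}$. Rounding $v$ to the grid changes each of the two support functions by at most $m2^{-j}$. ∎

For error $\varepsilon=2^{-j}$, the resulting SDP has size polynomial in $T(j)$ and $1/\varepsilon$.

If we allow linear constraints on the state, as in the $C^*$-SDPs of [4], the presentation need not depend on the hierarchy.

**Corollary 14 (One presentation for all hierarchies).** For each $m$ there is a quadratic presentation with $m+2$ observables and the following property. For every efficient hierarchy $(S_k)$ in $[-1,1]^m$ there are positive integers $e$ and $a$ with
$$\{y:\ (e^{-1},e^{-2},y)\in N_k\}=S_{\lfloor k/a\rfloor}\qquad\text{for all }k\ge\max(e,3a).$$

*Proof.* Take a standard enumeration $(\mathsf M_e,a_e)$, $e\geq1$, of the pairs of a Turing machine and a positive integer. We define a set $\hat S_k$ of points $(s,s',y)\in[-1,1]^{m+2}$.

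For each $e\le k$ and each $3\le j\le k/a_e$, run $\mathsf M_e$ on input $j$ for $2^k$ steps. If it halts with a pencil $\Lambda$, impose
$$\Lambda(y,z)+e^2(e+1)^2\,|\Lambda|\,\Big(s'-\frac{2s}e+\frac1{e^2}\Big)1\succeq0\tag{13}$$
with new variables $z$. Here $|\Lambda|$ is the sum of the absolute values of the real and imaginary parts of all coefficients. The sets $\hat S_k$ form an efficient hierarchy, and we apply Theorem 10 to it.

At $(s,s')=(1/e',1/e'^2)$ the bracket in (13) equals $(1/e-1/e')^2$. For $e'=e$ it vanishes. For $e'\ne e$ it is at least $e^{-2}(e+1)^{-2}$, so (13) holds automatically. The slice at $e'$ therefore retains only the pencils printed by $\mathsf M_{e'}$.

Given $(S_k)$, choose $a$ such that its machine prints $\Lambda_j$ within $2^{aj}$ steps for all $j\ge3$. Let $e$ be the index of this pair. ∎

## VI. Simulation of efficient hierarchies in Bell scenarios

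The isometries in (1) admit no tracial state. To reach Bell scenarios we replace them by a spin chain. This preserves the tightness of the hierarchy up to a constant factor in the level, but we no longer obtain equality of the levels.

**Theorem 15 (Bell scenarios).** Let $(S_k)$ be an efficient hierarchy, and put $K=\bigcap_kS_k$. There are a bipartite Bell scenario with binary outcomes, an affine subspace $\mathcal E$ of tables and a linear map $\psi$, both defined over $\mathbb Q$, and an integer $C$ such that
$$K\subseteq\psi(Q_{Ck}\cap\mathcal E)\subseteq S_k\qquad\text{for every }k\ge3.$$

The proof uses relations from Thompson's group $F$ [19] and the correspondence between synchronous correlations and traces [20]. The encoding of unitaries by projections in a matrix algebra follows a classical idea; see for example [21].

*Proof.* Rescale so that $S_3\subseteq[-1,1]^m$. Replace each pencil $P+iJ$ by $\left(\begin{smallmatrix}P&-J\\J&P\end{smallmatrix}\right)$, which defines the same set. Proposition 9 then gives a real matrix product program with $T_\ell=S_{\ell+2}$.

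In this proof we use finite lists of $*$-polynomial relations over $\mathbb Q$, without requiring a norm bound. A *tracial functional of order $j$* is a real functional on real polynomials of degree at most $2j$ that satisfies the conditions of Definition 3 and $L(pq)=L(qp)$. A *model* is a solution of the relations in a von Neumann algebra with a faithful normal tracial state.

*Step 1: a spin chain.* Put $n=|\Sigma|+1$. Take matrix units $\epsilon_{\sigma\tau}$, $\sigma,\tau\in\Sigma\cup\{\#\}$, whose diagonal elements sum to $1$. Take unitaries $U,V$, and the generators $F_i,Z_f,a_\alpha,g_j,W_G$ of Lemma 7. Write $\rho(x)=UxU^*$, and let $\epsilon,\epsilon'$ range over the matrix units. Impose (3), (4) and the following:

- $F_i$ commutes with $U$ and $\epsilon$;
- $\epsilon$ commutes with $V$, $\rho(\epsilon')$ and $\rho(a_\alpha)$;
- $V\rho(V)V^*=\rho^2(V)$, and $V\rho^j(\epsilon)V^*=\rho^{j+1}(\epsilon)$ for $j=1,2$;
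- $a_\alpha=\mu_\alpha\epsilon_{\#\#}+\sum_{\sigma,\tau\in\Sigma}\sum_\beta(M_{\sigma\tau})_{\alpha\beta}\,\epsilon_{\sigma\tau}\,\rho(a_\beta)$.

For words of equal length over $\Sigma$, define $E_{\emptyset\emptyset}=\epsilon_{\#\#}$ and $E_{\sigma v,\tau w}=\epsilon_{\sigma\tau}\rho(E_{vw})$. For words of length $\ell$ this polynomial has degree $3\ell+1$.

Every $y\in K$ has a model with $F_i=y_i1$. Put a copy of $M_n(\mathbb C)$ at each dyadic rational, and take the tracial tensor product. Take its crossed product by the group generated by the following two permutations of the sites. The permutation $U$ is $t\mapsto t+1$. The permutation $V$ is $t\mapsto t$ for $t\le0$, $t\mapsto2t$ on $[0,1]$, and $t\mapsto t+1$ for $t\ge1$. Let $\epsilon_{\sigma\tau}$ be the matrix units at site $0$. The relations involving $V$ hold because $V$ fixes $0$ and agrees with $U$ on $[1,\infty)$, which contains the support of $UVU^{-1}$.

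The projections $\sum_{w\in\Sigma^\ell}E_{ww}$ are mutually orthogonal, since the $\ell$th one says that the first $\#$ among the sites $0,1,2,\dots$ is at $\ell$. Hence
$$\widetilde T=\sum_\ell\sum_{v,w\in\Sigma^\ell}T^{(\ell)}_{vw}E_{vw}$$
defines a $*$-homomorphism on bounded sequences. Define $a_\alpha,Z_f,g_j,W_G$ from it as in Lemma 7. The operator $\rho(a_\alpha)$ lives on the sites $1,2,\dots$, and the last relation in the list is the MPO recursion. All relations hold, and the norms of the generators are bounded independently of $y$.

Conversely, we claim that for $\ell\geq1$ a tracial functional $L$ of sufficiently large order $O(\ell)$ has $(L(F_i))_i\in T_\ell$. Write $\equiv$ for equality modulo the relations.

First, $V\rho^j(\epsilon)V^*\equiv\rho^{j+1}(\epsilon)$ for all $j\ge1$. For $j\ge3$, the case $j-2$ gives $\rho^j(\epsilon)\equiv\rho(V)\rho^{j-1}(\epsilon)\rho(V)^*$. Conjugating by $V$ and using the cases $j-1$ and $j-2$ gives
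$$V\rho^j(\epsilon)V^*\equiv\rho^2(V)\rho^j(\epsilon)\rho^2(V)^*\equiv\rho^2\big(V\rho^{j-2}(\epsilon)V^*\big)\equiv\rho^{j+1}(\epsilon).$$
Each earlier case is multiplied by words of bounded length, so the derivation has degree $O(j)$. Since $V$ commutes with $\epsilon$, a second induction shows that $\epsilon$ commutes with $\rho^j(\epsilon')$, again in degree $O(j)$.

We can therefore move $\epsilon$ through the word $\rho(E_{vw})$ in degree $O(\ell)$, carrying it past the $j$th matrix unit as $U^{*j}\epsilon U^j$. Induction on $\ell$ now gives, in degree $O(\ell)$,
$$E_{vw}^*\equiv E_{wv},\qquad E_{vw}E_{v'w'}\equiv[w=v']E_{vw'},\qquad\hat AE_{ww'}\equiv\sum_vA^{(\ell)}_{vw}E_{vw'}.$$

If $x$ commutes with the matrix units, traciality makes $L(\epsilon_{\sigma\sigma}x)$ independent of $\sigma$, so it equals $L(x)/n$. Traciality also gives $L(F_i\rho(x))=L(F_ix)$. Applying these two facts repeatedly, we find $L(F_iE_{oo})=n^{-\ell-1}L(F_i)$ for $o\in\Sigma^\ell$ and $0\le i\le m$.

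Fix $o$, and put $e_w=E_{wo}$ and $(\mathsf Z_f)_{vw}=n^{\ell+1}L(e_v^*Z_fe_w)$. The computation leading to (7) applies with $n^{\ell+1}L$ in place of $L$. This proves the claim.

*Step 2: unitaries.* In a finite von Neumann algebra every contraction is an average of two unitaries, by polar decomposition. Replace each generator of Step 1 by $c(g+g')$, with two new unitary generators and a sufficiently large integer $c$. Add unitary generators for the identity, for adjoints, and for all subwords of the resulting relations. Call the generator for the identity $\iota$.

Apart from unitarity, all relations now have one of the forms
$$ab=d,\qquad\sum_gc_g\,g=0\quad(c_g\in\mathbb Q).$$
We include $g\iota=g$ and $\iota g=g$ for every generator $g$. The models of Step 1 extend to these relations.

*Step 3: reflections.* We next use only reflections, that is, self-adjoint unitaries, and linear relations between them and $1$. Requiring a linear expression to be a reflection or a projection adds one generator and one linear relation.

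Take projections $P_1,P_2,P_3$ with sum $1$. Since $P_i+P_j$ is idempotent, $P_i$ and $P_j$ anticommute. An element that anticommutes with an idempotent annihilates it, so the $P_i$ are orthogonal.

For each generator $g$ of Step 2 and each $i<j$, let $l$ be the third index. Take a self-adjoint element $h=h_{ij}(g)$ such that
$$h+P_l,\qquad h-P_l,\qquad\tfrac35h+\tfrac45(P_i-P_j)+P_l$$
are reflections. The first two conditions give $hP_l=0$ and $h^2=P_i+P_j$. The third makes $h$ anticommute with $P_i-P_j$. Hence $g_{ij}=P_ihP_j$ satisfies
$$h=g_{ij}+g_{ij}^*,\qquad g_{ij}g_{ij}^*=P_i,\qquad g_{ij}^*g_{ij}=P_j.$$

For each relation $ab=d$, require $\frac13\big(1+h_{12}(a)+h_{23}(b)+h_{13}(d)\big)$ to be a projection. The $(1,3)$ corner of this condition is $a_{12}b_{23}=d_{13}$. For each linear relation, require $\sum_gc_gh_{13}(g)=0$.

The elements $\theta(g)=g_{13}\iota_{13}^*$ are unitaries in the corner of $P_1$, and they satisfy the linear relations of Step 2. They satisfy the product relations as well:
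$$\theta(a)\theta(b)=(a_{12}\iota_{23})(\iota_{12}\iota_{23})^*(\iota_{12}b_{23})\,\iota_{13}^*=a_{12}b_{23}\,\iota_{13}^*=\theta(d).$$

All these deductions are algebraic, and there are finitely many of them. The substitutions of Steps 2 and 3 therefore multiply the degree of any derivation by at most a constant.

A tracial functional $L$ of sufficiently large order for the reflections has $L(P_i)=1/3$. Thus $3L\circ\theta$, with $\theta(1)=P_1$, gives a tracial functional for Step 1 whose order is smaller by at most a constant factor. Moreover,
$$3L(\theta(g))=\tfrac32L\big(h_{13}(g)h_{13}(\iota)\big).\tag{14}$$

Conversely, a model of Step 2 in $\mathcal M$ gives a model of Step 3 in $M_3(\mathcal M)$. The $P_i$ are the diagonal matrix units, and $h_{ij}(g)$ has the entries $g$ and $g^*$ at $(i,j)$ and $(j,i)$.

*Step 4: the Bell scenario.* Let $R_1,\dots,R_N$ be the reflections of Step 3, and put $R_0=1$. Give each party $N$ binary measurements. Define $\mathcal E$ by the equations
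$$p_{jj}=1\quad\text{for all }j,\qquad\sum_{i,j}c_ic_jp_{ij}=0\quad\text{for each linear relation }\sum_jc_jR_j=0.$$
Each $F_i$ is a linear combination of generators $g$. Its value is therefore, by (14), a linear combination of the numbers $L(R_aR_b)$. Define $\psi$ by replacing these numbers with $p_{ab}$.

For $y\in K$, take the model constructed above. Let the two parties act by left and right multiplication on its $L^2$-space. The resulting table lies in $\mathcal E$ and in every $Q_k$, and $\psi$ maps it to $y$.

Conversely, let $L$ be feasible at level $k$ with table $p\in\mathcal E$. Then $L((A_j-B_j)^2)=0$. For every word $w$ in the $A_i$ of degree at most $k$, Cauchy–Schwarz gives
$$L(wA_j)=L(wB_j)=L(B_jw)=L(A_jw).$$
In particular, $L(A_iA_j)=p_{ij}$. Each linear relation $r=\sum_jc_jA_j$ thus has $L(r^2)=0$. It follows that $L(urv)=L(vur)=0$ for words in the $A_i$ with $\deg u+\deg v\le k$.

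The real part of $L$, restricted to real polynomials in the $A_i$, is therefore a tracial functional of order $\lfloor k/2\rfloor$ for Step 3. By Steps 1–3, $\psi(p)\in T_\ell=S_{\ell+2}$ whenever $k\ge C(\ell+2)$, for a suitable constant $C$. ∎

Applying Theorem 15 to the hierarchy $(\hat S_k)$ of Corollary 14 shows that, for each $m$, one Bell scenario serves for all efficient hierarchies in $[-1,1]^m$. Only two linear constraints and the constant in the level depend on the hierarchy.

## VII. Conclusion

NPA hierarchies of finite rational presentations are characterized by the time needed to write their levels down. For rational, bounded and efficiently generated relaxations, the freedom to choose arbitrary elements of a $C^*$-algebra therefore gives no sequence of convex sets that words and finitely many quadratic relations cannot give. By the same result, convergence rates and stopping rules for NPA must use properties of the particular presentation or of the computed moment matrix.

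Our presentations contain a simulated Turing machine and have very many generators, so we do not propose them as a numerical method. Two questions remain open for Bell scenarios. We do not know whether their levels can also be bounded from inside, so that $S_{C'k}\subseteq\psi(Q_k\cap\mathcal E)$. We also do not know which sequences of bounds occur for a single Bell inequality without side constraints.
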